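# The Leakage Exponent of Finite Wiretap Channels with Chosen Taps Vanishes at Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small the leakage can be on the wiretap channel of Nafea and Yener. Its wiretapper reads a fraction $\alpha$ of the transmitted symbols, at positions she selects, and sees the others through a discrete memoryless channel. We treat every such channel with finite alphabets, $\alpha>0$, and positive secrecy capacity. For all sufficiently small $g>0$, a reliable code whose rate is within $g$ of capacity leaks at least $2^{-\kappa gn-o(n)}$ bits, where $\kappa$ depends only on the channel and on $\alpha$. The stochastic encoder is arbitrary. Thus neither perfect secrecy nor any fixed positive leakage exponent is compatible with approaching capacity. When the main channel is a $q$-ary noiseless or erasure channel and the wiretapper sees only her taps, the optimal exponent is $g+O(g/\log(1/g))$, so random coding has the optimal slope at capacity. For the binary Ozarow–Wyner channel with zero-error decoding and worst-case $\chi^2$ leakage, we determine the exponent exactly on an explicit interval of rates ending at capacity. The general converse builds a bounded low-degree test for the message out of posterior means that become available only after additional taps.

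## I. Introduction

In the wiretap channel of Wyner [2] and of Csiszár and Körner [3], noise determines what the wiretapper learns. Ozarow and Wyner [4] instead let her pick the symbols she reads. Goldfeld, Cuff, and Permuter found the secrecy capacity of that model with a noisy main channel [5], and then treated type-constrained channel states [6]. Nafea and Yener [1] gave the wiretapper both chosen taps and noisy observations of the other symbols. They showed that the strong secrecy capacity is the same as if the taps fell at random.

Strong secrecy asks only that the leakage tend to zero, and one may hope for much more. Over alphabets that grow with the blocklength, maximum distance separable codes attain the Ozarow–Wyner capacity with no leakage. Moreover, a step near the end of the achievability proof in [1, Section IV] asserts that the leakage is exactly zero for all large blocklengths. We show that no improvement of this kind is possible for any finite channel with $\alpha>0$ and positive capacity, and we quantify the obstruction.

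Achievable leakage exponents are well understood [5], [7]. Matching converses are known for random coding ensembles [8], and for hashing memoryless sources at rates close to the optimum [9]. Converses of the second kind use rare events on which the wiretapper is unusually lucky. For $\alpha n$ noiseless taps on a uniform input, there is no such event to use: she always sees exactly $\alpha n$ symbols.

Exact secrecy has been studied through coding bounds, for linear schemes [10], [11] and for resilient functions [12]. Threshold gap bounds [13] cover nonlinear schemes in which every large enough proper subset of the symbols determines the secret. Allowing small errors removes the rate loss [14]. The closest quantitative result we know is the rank bound on the size of almost $k$-wise independent sample spaces [15], which concerns nearly uniform marginals. We know of no earlier converse on the leakage exponent that covers all channels and encoders in the model of [1].

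We prove three results.

1. For every finite channel with $\alpha>0$ and positive capacity, the exponent near capacity is at most a constant times the gap to capacity.
2. For noiseless and erasure main channels with a tap-only wiretapper, the ratio of exponent to gap tends to one.
3. For the binary noiseless tap-only channel, with zero-error decoding and worst-case $\chi^2$ leakage, the exponent equals the gap on an explicit interval.

Several of our tools come from elsewhere. Damgård, Funder, Nielsen, and Salvail [16] showed that perfect privacy against $2k$ shares implies privacy against $k$ shares queried in superposition. Lemma 2 is a quantitative form of this fact, stated in linear algebra. The vector used for the second result is van Dam's [17]. Lemma 3 uses the spectral threshold of the quantum OR test [18]. The pigeonhole argument in Lemma 4 is a multiscale form of pinning [19], [20]. The third result uses the kernel of the first linear programming bound [21], [22], in the spirit of the distance distribution estimates in [23]. The main new step is Lemma 4, which handles encoders whose randomness the receiver need not recover. The wiretapper is classical throughout.

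Section II gives the definitions and Section III states the results. Sections IV and V prove the direct and converse parts. Sections VI and VII discuss the results and what remains open. The lemmas are proved in the Appendices.

## II. Channel Model and Definitions

Logarithms are to base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We write $\mathbf X_S=(X_i)_{i\in S}$. Norms are Euclidean unless marked otherwise. We use Pinsker's inequality in the weakened form $\|p-p'\|_1^2\le 2\,\mathbb D(p\|p')$.

The main channel $p_{Y|X}$ and the wiretapper's channel $p_{V|X}$ are memoryless with finite alphabets, and $q=|\mathcal X|$. A code of rate at least $R$ consists of

1. a message $M$, uniform on a finite set $\mathcal M$ with $|\mathcal M|\ge 2^{nR}$,
2. an arbitrary stochastic encoder $p_{\mathbf X^n|M}$, and
3. a decoder acting on $\mathbf Y^n$.

A sequence of codes is *reliable* if its average error probability tends to zero.

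The wiretapper selects $S\subseteq[n]$ of size $\mu=\lfloor\alpha n\rfloor$ and observes $(\mathbf X_S,\mathbf V_{S^c})$. She can generate $\mathbf V_S$ from $\mathbf X_S$, so the leakage is
$$L_n=\max_{|S|=\mu} I(M;\mathbf X_S,\mathbf V^n).$$
The strong secrecy capacity found in [1] is
$$\mathsf C_s(\alpha)=\max_{U-X-YV}\big[I(U;Y)-I(U;V)-\alpha I(U;X|V)\big].\tag{1}$$
This quantity is nonnegative, and $\mathsf C_s(1)=0$. We call the wiretapper *tap-only* if $V$ is constant.

The *leakage exponent* $\mathsf E(R)$ is the supremum of $\liminf_n-\frac1n\log L_n$ over reliable sequences of rate at least $R$. The *perfect secrecy capacity* is the supremum of the rates of reliable sequences with $L_n=0$ for all large $n$.

For a tap-only wiretapper, we also use the worst-case $\chi^2$ leakage
$$\Lambda_n=\max_{|S|=\mu}\ \max_{\mathbf z:\,p_{\mathbf X_S}(\mathbf z)>0}\Big(|\mathcal M|\sum_m p_{M|\mathbf X_S}(m|\mathbf z)^2-1\Big).$$
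It gives a stronger guarantee, since $L_n\le\log(1+\Lambda_n)$. Let $\mathsf E_2(R)$ be the supremum of $\liminf_n-\frac1n\log\Lambda_n$ over sequences of *zero-error* codes of rate at least $R$.

## III. Main Results

**Theorem 1.** *Fix any finite channels $p_{Y|X}$ and $p_{V|X}$, and any $\alpha>0$ with $\mathsf C_s(\alpha)>0$. There are $g_0>0$ and $\kappa<\infty$ such that*
$$\mathsf E\big(\mathsf C_s(\alpha)-g\big)\le\kappa g\qquad\text{for all }0<g\le g_0 .$$

**Proof:** See Section V-B. ∎

**Corollary 1.** Under the assumptions of Theorem 1, the perfect secrecy capacity is at most $\mathsf C_s(\alpha)-g_0$.

**Remark 1.** The zero-leakage assertion in [1, Section IV] comes from passing from $\mathbb P(D_n\ge r)\to0$ for each $r>0$ to $\mathbb P(D_n>0)\to0$, where $D_n$ is a divergence. The capacity formula needs only $L_n\to0$ and is not in question. Corollary 1 shows that no choice of codes can recover the stronger assertion, for any channel covered by Theorem 1.

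**Remark 2.** The assumption $\alpha>0$ is needed. With no taps, a noiseless main channel, and constant $V$, capacity is attained with zero leakage.

The next theorem shows that the linear order in Theorem 1 cannot be improved in general.

**Theorem 2.** *Let the main channel be a $q$-ary erasure channel with erasure probability $\epsilon\in[0,1)$, and let the wiretapper be tap-only with $0<\alpha<1-\epsilon$. Then $\mathsf C_s(\alpha)=(1-\epsilon-\alpha)\log q$ and, as $g\downarrow0$,*
$$g\ \le\ \mathsf E\big(\mathsf C_s(\alpha)-g\big)\ \le\ g+\big(2\log q+o(1)\big)\frac{g}{\log(1/g)} .$$

**Proof:** The capacity follows from (1), because $I(U;Y)=(1-\epsilon)I(U;X)$. The two bounds are proved in Sections IV and V-C. ∎

**Remark 3.** Reference [14] constructs ramp secret sharing schemes with $N$ one-bit shares, asymptotically optimal secret length, and negligible privacy and reconstruction errors. Fix relative thresholds $0<\tau<\rho\le1$, and apply Theorem 2 with $\epsilon=0$ to one reconstructing set. A statistical privacy error $\delta\le1/2$ gives leakage at most $\delta N+h(\delta)$. Hence every such family has $\delta\ge2^{-o(N)}$.

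For the last result, define
$$\rho_\alpha=\tfrac12\big(1-\sqrt{\alpha(2-\alpha)}\big),\qquad\text{so that}\qquad 2\sqrt{\rho_\alpha(1-\rho_\alpha)}=1-\alpha .$$

**Theorem 3.** *For the binary noiseless main channel and a tap-only wiretapper with $0<\alpha<1$, the zero-error $\chi^2$ exponent is*
$$\mathsf E_2(R)=1-\alpha-R\qquad\text{for all }\ h(\rho_\alpha)<R<1-\alpha .$$

**Proof:** See Sections IV and V-D. ∎

**Remark 4.** The interval is never empty, because $h(x)<2\sqrt{x(1-x)}$ for $0<x<1/2$. It contains $(0.355,0.5)$ when $\alpha=0.5$, and $(0.026,0.1)$ when $\alpha=0.9$. As $\alpha\to1$, it covers all but a vanishing fraction of the rates below capacity.

Some restriction on the rate is needed in all three theorems. On this channel, coset coding [4] with a Gilbert–Varshamov code gives zero leakage when $\alpha<1/2$ and $R<1-h(\alpha)$.

## IV. Achievability

The direct parts follow the concentration arguments of [1], [5], and we include them for completeness. Let $g=\mathsf C_s(\alpha)-R>0$ and $|\mathcal M|=\lceil2^{nR}\rceil$. By the Chernoff bound, a binomial variable $B$ with mean $\beta\ge n^2$ satisfies
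$$\mathbb P\big(|B/\beta-1|>n/\sqrt\beta\big)\le2e^{-n^2/3}.\tag{2}$$
This permits a union bound over the $2^{O(n)}$ triples $(m,S,\mathbf z)$.

*Theorem 2.* Fix $0<\delta<g$. Give each message $\lceil2^{n((1-\epsilon)\log q-R-\delta)}\rceil$ independent uniform codewords, and let the encoder choose among them uniformly. The total rate is below the capacity of the main channel, so the error probability tends to zero in probability over the codebook.

The number of codewords of $m$ that equal $\mathbf z$ on $S$ is binomial with mean $\beta\ge2^{n(g-\delta)}$. By (2), with probability tending to one, $|q^\mu p_{\mathbf X_S|M}(\mathbf z|m)-1|\le n/\sqrt\beta$ for all triples. The leakage is at most the average divergence of $p_{\mathbf X_S|M=m}$ from the uniform distribution. Thus $L_n\le\log(1+n^2/\beta)$, and letting $\delta\downarrow0$ gives $\mathsf E(R)\ge g$.

*Theorem 3.* Assign each word of $\{0,1\}^n$ to an independent uniform bin in $\mathcal M$, and encode $m$ by a uniform word of its bin. The number of words in bin $m$ that equal $\mathbf z$ on $S$ is binomial with mean $\beta=2^{n-\mu}/|\mathcal M|$. Choose a binning for which no deviation in (2) occurs.

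For large $n$ all bins are then nonempty, and decoding has zero error. Also $|\mathcal M|\,p_{M|\mathbf X_S}(m|\mathbf z)=1+O(n/\sqrt\beta)$, uniformly over all triples. Hence $\Lambda_n=O(n^2/\beta)$, and $\mathsf E_2(R)\ge g$.

## V. Converse

The proof of Theorem 1 has three steps.

1. If the rate is close to capacity, the leakage grows linearly once the number of taps slightly exceeds $\mu$.
2. Such growth yields a bounded test, built from small sets of symbols, that distinguishes the true message from an independent one.
3. Such a test forces some set of $\mu$ taps to leak.

### A. Useful Lemmas

For a given code, let $F(t)$ be the average of $I(M;\mathbf X_S,\mathbf V^n)$ over all sets $S$ of size $t$. The first lemma is a form of the comparison with random taps used in [1], [5].

**Lemma 1.** *(a) For $0\le\delta\le1-\alpha$, we have $\mathsf C_s(\alpha+\delta)\le\mathsf C_s(\alpha)/(1+\delta)$.*

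*(b) A reliable sequence of rate at least $R$ satisfies $F(t)\ge n\big(R-\mathsf C_s(t/n)\big)-o(n)$, uniformly in $t$.*

**Proof:** See Appendix A. ∎

Call a vector-valued map $\psi$ on $\mathcal X^N$ *$k$-local* if
$$\psi(\mathbf x)=\bigoplus_j\sqrt{w_j}\,\varphi_j(\mathbf x),$$
where $(w_j)$ is a probability vector and each $\varphi_j(\mathbf x)$ is a real or complex unit vector that depends only on a fixed set of at most $k$ coordinates. For an orthogonal projection $\Pi$, the number $\|\Pi\psi(\mathbf x)\|^2$ lies in $[0,1]$ for every $\mathbf x$. These numbers are our tests.

**Lemma 2.** *Let $G$, $M$, and $\mathbf X\in\mathcal X^N$ be finite random variables. Let $M'$ be drawn from $p_{M|G}$, independently of $(M,\mathbf X)$ given $G$. Suppose $\psi$ is $k$-local and takes its values in a subspace of dimension $D$. Then, for any orthogonal projections $\Pi_{G,m}$,*
$$\mathbb E\|\Pi_{G,M}\psi(\mathbf X)\|^2-\mathbb E\|\Pi_{G,M'}\psi(\mathbf X)\|^2\le\Big(2D\max_{|T|\le2k}I(M;\mathbf X_T|G)\Big)^{1/2}.$$

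**Proof:** See Appendix B. ∎

The next lemma gives one test for correlation with any member of a long list.

**Lemma 3.** *Let $0<\rho\le1/2$ and $k\ge8/\rho$, and let $\mathcal L$ be a finite set of unit vectors in $\mathbb R^d$. There is an orthogonal projection $\Pi$ on $(\mathbb R^d)^{\otimes k}$ such that, for every unit vector $\xi$:*

*(a) if $\langle u,\xi\rangle^2\ge2\rho$ for some $u\in\mathcal L$, then $\|\Pi\xi^{\otimes k}\|^2\ge1/4$;*

*(b) if $\langle u,\xi\rangle^2\le\omega\le1$ for all $u\in\mathcal L$, then $\|\Pi\xi^{\otimes k}\|^2\le16\,|\mathcal L|\,2^k\omega^{\rho k}$.*

**Proof:** See Appendix C. ∎

Our main lemma says that, over a fixed alphabet, leakage cannot pass abruptly from being extremely small to growing linearly. It assumes nothing else about the joint distribution.

**Lemma 4.** *For every $q\ge2$ and $\sigma>0$, there are $\gamma\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$ and $|\mathcal X|=q$, and let $M$, $Z$, and $\mathbf X\in\mathcal X^{4N}$ be finite random variables. Let $f(t)$ be the average of $I(M;\mathbf X_S|Z)$ over the sets $S$ of size $t$. If*
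$$f(N+s)\ge\sigma s\qquad\text{for every integer }s\in[\gamma N,N],\tag{3}$$
*then $\max_{|S|=N}I(M;\mathbf X_S|Z)\ge2^{-5qN}$.*

**Proof:** See Appendix D. ∎

The last lemma is used only for Theorem 3. For a function $K$ on $\mathbb F_2^n$ and a set $T\subseteq[n]$, put $\widehat K(T)=\sum_{\mathbf x}K(\mathbf x)(-1)^{\sum_{i\in T}x_i}$. Let $Q(\mathbf x)=\mathbb P(\mathbf x_S=\mathbf 0)$, where $S$ is uniform among the sets of size $\mu$.

**Lemma 5.** *For $0<\alpha<1$, there are functions $K\ge0$ on $\mathbb F_2^n$ such that, uniformly in $T$,*
$$K(\mathbf 0)\ge1,\qquad\sum_{\mathbf x}K(\mathbf x)\le(n+1)2^{nh(\rho_\alpha)},\qquad\widehat K(T)\le2^{o(n)}\widehat Q(T).$$

**Proof:** See Appendix E. ∎

### B. Proof of Theorem 1

Since $\mathsf C_s(\alpha)>0$, we have $\alpha<1$ and $q\ge2$. Put $\sigma=\mathsf C_s(\alpha)/4$, take $\gamma$ from Lemma 4, and set
$$N=\Big\lceil\frac{2gn}{\sigma\gamma}\Big\rceil .$$
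Choose $g_0<\mathsf C_s(\alpha)$ so small that $N\le\mu$ and $\mu+3N\le n$ whenever $g\le g_0$ and $n$ is large.

Consider a reliable sequence of rate at least $\mathsf C_s(\alpha)-g$. We show that $L_n\ge2^{-5qN}$ for all large $n$. We may assume that $L_n\le1$.

Draw disjoint sets $S_0$ and $S_1$, of sizes $\mu-N$ and $4N$, uniformly and independently of the transmission. We apply Lemma 4 to the word $\mathbf X_{S_1}$, with $Z=(S_0,S_1,\mathbf X_{S_0},\mathbf V^n)$. By the chain rule,
$$f(N+s)=F(\mu+s)-F(\mu-N)\ge F(\mu+s)-1 .$$
Lemma 1(a) gives $\mathsf C_s(\alpha)-\mathsf C_s(\alpha+\delta)\ge2\sigma\delta$. For $\gamma N\le s\le N$, Lemma 1(b) therefore gives
$$f(N+s)\ge2\sigma s-gn-o(n)\ge\sigma s,$$
where the last step uses $\sigma s\ge2gn$. Thus (3) holds.

Any $N$ positions of $S_1$, together with $S_0$, form a set of size $\mu$. The maximum in Lemma 4 is therefore at most $L_n$, and so $L_n\ge2^{-5qN}$. This proves the theorem with $\kappa=10q/(\sigma\gamma)$. ∎

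### C. Converse for Theorem 2

Consider a reliable sequence of rate at least $R=\mathsf C_s(\alpha)-g$. The set of unerased positions is independent of $(M,\mathbf X^n)$. With probability tending to one, its size is at most
$$n_1=\min\{n,\lceil(1-\epsilon)n+n^{2/3}\rceil\}.$$
By averaging, and then enlarging the set, we find a fixed set $B$ of size $n_1$ such that a deterministic function of $\mathbf X_B$ equals $M$ with probability $1-o(1)$.

Fix $0<\tau<\alpha/2$ and put $k=\lceil\tau n\rceil$. Choose $S_0\subset B$ of size $\mu-2k$, and let $G=\mathbf X_{S_0}$. Write $\mathbf X$ for the other $N=n_1-\mu+2k$ symbols in $B$. For each value of $G$, the decoder partitions $\mathcal X^N$ into sets $\mathcal A_{G,m}$.

Identify $\mathcal X$ with $\mathbb Z_q$. Let $\mathbf t$ range over the $D=\binom Nk(q-1)^k$ vectors of Hamming weight $k$ in $\mathbb Z_q^N$, and define
$$\psi(\mathbf x)=D^{-1/2}\big(e^{2\pi i\,\mathbf t\cdot\mathbf x/q}\big)_{\mathbf t},\qquad \Gamma_{G,m}=\sum_{\mathbf x\in\mathcal A_{G,m}}\psi(\mathbf x)\psi(\mathbf x)^* .$$
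The map $\psi$ is $k$-local. Orthogonality of characters gives $\sum_m\Gamma_{G,m}=(q^N/D)\,\mathrm{Id}$. Let $\Pi_{G,m}$ project onto the eigenspaces of $\Gamma_{G,m}$ with eigenvalue at least $1/4$.

For $\mathbf x\in\mathcal A_{G,m}$, the vector $w=(\mathrm{Id}-\Pi_{G,m})\psi(\mathbf x)$ satisfies
$$\|w\|^4=|\langle w,\psi(\mathbf x)\rangle|^2\le\langle w,\Gamma_{G,m}w\rangle\le\|w\|^2/4 .$$
Hence $\mathbb E\|\Pi_{G,M}\psi(\mathbf X)\|^2\ge3/4-o(1)$.

On the other hand, $\Pi_{G,m}\preceq4\Gamma_{G,m}$. For every $\mathbf x$, the uniform average over $m$ of $\|\Pi_{G,m}\psi(\mathbf x)\|^2$ is thus at most $4q^N/(D|\mathcal M|)$. By Pinsker's inequality, the expected total variation distance between $p_{M|G}$ and the uniform distribution is at most $\sqrt{L_n}$. Finally, $I(M;\mathbf X_T|G)\le L_n$ whenever $|T|\le2k$. Lemma 2 now gives
$$\frac34-o(1)-\frac{4q^N}{D|\mathcal M|}-\sqrt{L_n}\ \le\ \sqrt{2DL_n}.\tag{4}$$

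We have $q^N/|\mathcal M|\le2^{n(g+2\tau\log q)+o(n)}$ and $D=2^{nd(\tau)+o(n)}$, where
$$d(\tau)=\nu\,h(\tau/\nu)+\tau\log(q-1),\qquad\nu=1-\epsilon-\alpha+2\tau .$$
If $d(\tau)>g+2\tau\log q$, the third term in (4) vanishes as $n\to\infty$. Then $L_n$ is at least a constant times $1/D$, and $\mathsf E(R)\le d(\tau)$.

The function $d(\tau)-2\tau\log q$ is continuous and equals $\tau\log(1/\tau)+O(\tau)$ near zero. For small $g$, it therefore takes the value $g+g^2$ at some $\tau=(1+o(1))\,g/\log(1/g)$. For this $\tau$ we get $\mathsf E(R)\le g+g^2+2\tau\log q$, as required. ∎

### D. Converse for Theorem 3

Let $P_m$ be the distribution of $\mathbf X^n$ given $M=m$, let $\bar P$ be the average of the $P_m$, and put $u_m=P_m-\bar P$. Zero error means that the $P_m$ have disjoint supports. Hence
$$\mathbb E\|P_M\|^2=|\mathcal M|\,\|\bar P\|^2 .$$
For real functions $K$ and $u$ on $\mathbb F_2^n$, write
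$$K[u]=\sum_{\mathbf x,\mathbf y}u(\mathbf x)u(\mathbf y)K(\mathbf x+\mathbf y)=2^{-n}\sum_T\widehat K(T)\,\widehat u(T)^2 .$$
Take $K$ from Lemma 5. Since $\mathbb Eu_M=0$, the properties in that lemma give
$$|\mathcal M|\,\|\bar P\|^2\le\mathbb EK[P_M]=K[\bar P]+\mathbb EK[u_M]\le(n+1)2^{nh(\rho_\alpha)}\|\bar P\|^2+2^{o(n)}\,\mathbb EQ[u_M].\tag{5}$$
By the definition of $Q$,
$$\begin{aligned}\mathbb EQ[u_M]&=\mathbb E_S\sum_{\mathbf z}\mathbb E_M\big(p_{\mathbf X_S|M}(\mathbf z|M)-p_{\mathbf X_S}(\mathbf z)\big)^2\\&\le\Lambda_n\,\mathbb E_S\sum_{\mathbf z}p_{\mathbf X_S}(\mathbf z)^2\ \le\ \Lambda_n2^{n-\mu}\|\bar P\|^2 .\end{aligned}$$
The first inequality uses Bayes' rule. The second is the Cauchy–Schwarz inequality on the $2^{n-\mu}$ extensions of $\mathbf z$. Substituting into (5) and dividing by $\|\bar P\|^2$ gives
$$|\mathcal M|\le(n+1)2^{nh(\rho_\alpha)}+\Lambda_n\,2^{n-\mu+o(n)} .$$
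For $R>h(\rho_\alpha)$, the first term on the right is $o(|\mathcal M|)$. Therefore $\Lambda_n\ge2^{-n(1-\alpha-R)-o(n)}$. ∎

## VI. Discussion

In a random code at gap $g$, about $2^{gn}$ codewords of each message agree with the tapped symbols. Square-root fluctuations in this count cause leakage of order $2^{-gn}$. A structured code can remove these fluctuations completely at low rates, as Remark 4 recalls. Theorems 2 and 3 show that near capacity it cannot, even by weighting its codewords unequally.

Noise at the wiretapper can make the exponent smaller than the bound of Theorem 1. Let the main channel be binary and noiseless, and let $V$ erase with probability $e\in(0,1)$, so that $\mathsf C_s(\alpha)=(1-\alpha)e$. With probability $2^{-O(g^2)n}$, at most $nR-1$ untapped symbols are erased, and then at least one bit leaks. Thus $\mathsf E(R)=O(g^2)$ for this channel. Theorem 1 applies whether or not such an event exists.

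## VII. Conclusion

For every finite channel in the model of [1] with $\alpha>0$ and positive capacity, the leakage exponent tends to zero at least linearly as the rate approaches capacity. Perfect secrecy therefore costs rate on all of these channels. We found the exact slope for erasure main channels with a tap-only wiretapper. We also found the exact zero-error $\chi^2$ exponent of the binary Ozarow–Wyner channel on an interval.

We have not shown that the mutual information exponent in Theorem 2 equals $g$ on an interval. The constants in Theorem 1 come from a pigeonhole argument and are very poor. It remains open whether $\kappa$ can be replaced by $1+o(1)$ for every channel.

## Appendix A: Proof of Lemma 1

(a) Let $(U,X)$ attain $\mathsf C_s(\alpha+\delta)$. Then
$$I(U;X|V)=I(U;X)-I(U;V)\ge I(U;Y)-I(U;V)\ge\mathsf C_s(\alpha+\delta).$$
Using the same pair in (1) at $\alpha$ gives
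$$\mathsf C_s(\alpha)\ge\mathsf C_s(\alpha+\delta)+\delta I(U;X|V)\ge(1+\delta)\,\mathsf C_s(\alpha+\delta).$$

(b) We use the single-letterization of [3]: for memoryless channels $p_{Y|X}$ and $p_{Z|X}$, and any encoder,
$$I(M;\mathbf Y^n)-I(M;\mathbf Z^n)\le n\max_{U-X-YZ}\big[I(U;Y)-I(U;Z)\big].$$
Let $Z$ consist of $V$ and the output of an independent erasure channel that reveals $X$ with probability $t/n$. Then $I(U;Z)=I(U;V)+(t/n)I(U;X|V)$, so the right side equals $n\mathsf C_s(t/n)$.

Fano's inequality gives $I(M;\mathbf Y^n)\ge nR-o(n)$. Also $I(M;\mathbf Z^n)=\mathbb EF(B)$, where $B$ is binomial with parameters $n$ and $t/n$. The increments of $F$ lie in $[0,\log q]$, so $\mathbb EF(B)\le F(t)+\sqrt n\log q$. Combining these bounds proves (b). ∎

## Appendix B: Proof of Lemma 2

Define the Hermitian matrix
$$\Omega=\mathbb E[\psi(\mathbf X)\psi(\mathbf X)^*\mid G,M]-\mathbb E[\psi(\mathbf X)\psi(\mathbf X)^*\mid G].$$
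The left side of the lemma equals $\mathbb E\operatorname{tr}(\Pi_{G,M}\Omega)$. Since $\Omega$ has rank at most $D$, its trace norm is at most $\sqrt D$ times its Frobenius norm $\|\Omega\|_{\rm F}$. The left side is therefore at most $(D\,\mathbb E\|\Omega\|_{\rm F}^2)^{1/2}$.

Fix $j$ and $j'$, and let $T$ be the set of at most $2k$ coordinates on which $\varphi_j$ and $\varphi_{j'}$ depend. The $(j,j')$ block of $\Omega$ is
$$\sqrt{w_jw_{j'}}\sum_{\mathbf z}\big(p_{\mathbf X_T|G,M}(\mathbf z)-p_{\mathbf X_T|G}(\mathbf z)\big)\,\varphi_j(\mathbf z)\varphi_{j'}(\mathbf z)^* .$$
Each outer product has Frobenius norm one. By the triangle inequality and Pinsker's inequality, the expected squared norm of the block is at most $2w_jw_{j'}I(M;\mathbf X_T|G)$. Summing over $j$ and $j'$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

For $u\in\mathcal L$, split each tensor factor into the line spanned by $u$ and its orthogonal complement. Let $\Pi_u$ project onto the sum of the resulting product subspaces in which at least $\rho k$ factors lie along $u$. With $\psi=\xi^{\otimes k}$,
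$$\|\Pi_u\psi\|^2=\mathbb P\big(\mathrm{Bin}(k,\langle u,\xi\rangle^2)\ge\rho k\big).\tag{6}$$
Let $\Pi$ project onto the eigenspaces of $\sum_u\Pi_u$ with eigenvalue at least $1/16$.

(a) For the given $u$, Chebyshev's inequality shows that (6) is at least $1-2/(\rho k)\ge3/4$. The vector $w=(\mathrm{Id}-\Pi)\psi$ satisfies $\|\Pi_uw\|^2\le\langle w,\sum_{u'}\Pi_{u'}w\rangle\le1/16$. Hence
$$\|\Pi\psi\|\ge\|\Pi_u\Pi\psi\|\ge\|\Pi_u\psi\|-\tfrac14\ge\tfrac12 .$$

(b) We have $\Pi\preceq16\sum_u\Pi_u$, and each probability in (6) is at most $2^k\omega^{\rho k}$. ∎

## Appendix D: Proof of Lemma 4

Write $\ell=\max_{|S|=N}I(M;\mathbf X_S|Z)$. We may assume that $\ell\le1$, so $f(N)\le1$.

### A. Constants and notation

Entropy is bounded and uniformly continuous on the simplex. Hence there is $B\ge\sigma$ such that all distributions $p,p'$ on $\mathcal X$ satisfy
$$|H(p)-H(p')|\le\sigma/4+B\|p-p'\|^2 .\tag{7}$$
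Put $c=\sigma/(8B)$ and $\rho=c^2/32$. Choose $\eta>0$ so that
$$\sqrt\eta\le c/128,\qquad2q^3(64\eta/c^2)^\rho<1 .\tag{8}$$
Let $J=\lceil\eta^{-2}\rceil$, and choose an integer $A\ge2$ with
$$A\ge\frac{2(1+\log q)}{\sigma},\qquad\frac{4\log q}{A-1}\le\frac{\eta^2}2 .\tag{9}$$
Set $\gamma=A^{-2J}$. All these constants depend only on $q$ and $\sigma$, and $N$ is taken large in terms of them.

Let $\pi$ be a uniform ordering of $[4N]$, independent of $(M,Z,\mathbf X)$. With $e_x$ the standard basis of $\mathbb R^{\mathcal X}$, define
$$\mathcal F_t=(Z,\pi_1,\dots,\pi_t,X_{\pi_1},\dots,X_{\pi_t}),\qquad\xi=\frac{(e_{X_1},\dots,e_{X_{4N}})}{\sqrt{4N}},\qquad a_t=\mathbb E[\xi\mid\mathcal F_t].$$
The vector $\xi$ has unit norm, and $(a_t)$ is a martingale. Thus $\mathcal E(t)=\mathbb E\|a_t\|^2$ is nondecreasing with values in $[0,1]$, and $\mathbb E\|a_{t'}-a_t\|^2=\mathcal E(t')-\mathcal E(t)$ for $t'\ge t$.

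Let $U$ be a finite random variable such that, given $(\mathcal F_t,U,\mathbf X)$, the index $\pi_{t+1}$ is uniform among the unread positions. Put
$$\mathcal I_t(U)=I(U;X_{\pi_{t+1}}\mid\mathcal F_t,\pi_{t+1}),\qquad\Delta_t(U)=\mathbb E\big\|\mathbb E[\xi\mid\mathcal F_t,U]-a_t\big\|^2 .$$
Let $p$ and $p'$ be the conditional distributions of $X_{\pi_{t+1}}$ given $(\mathcal F_t,\pi_{t+1},U)$ and $(\mathcal F_t,\pi_{t+1})$, respectively. Then
$$\Delta_t(U)=\Big(1-\frac t{4N}\Big)\mathbb E\|p-p'\|^2,\qquad\mathcal I_t(U)=\mathbb E\,\mathbb D(p\|p')=\mathbb E[H(p')-H(p)].$$
Pinsker's inequality and (7) give, respectively,
$$\Delta_t(U)\le2\,\mathcal I_t(U),\tag{10}$$
$$t\le2N\ \text{ and }\ \mathcal I_t(U)\ge\sigma/2\quad\Longrightarrow\quad\Delta_t(U)\ge c .\tag{11}$$

### B. Choice of scale

The $J+1$ numbers $A^{2j}\lfloor\gamma N\rfloor$, for $0\le j\le J$, lie in $[1,N]$. By the pigeonhole principle, two consecutive ones, $s$ and $A^2s$, satisfy
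$$\mathcal E(N+A^2s)-\mathcal E(N+s)\le\eta^2 .\tag{12}$$
Put $k=As$, so that $\gamma N\le k\le N/2$. By (3) and (9),
$$f(N+k)-f(N+s)\ge\sigma k-1-s\log q\ge\sigma k/2 .$$
Since $f(t+1)-f(t)=\mathcal I_t(M)$, some $t\in[N+s,N+k)$ has $\mathcal I_t(M)\ge\sigma/2$. Fix this $t$. By (11),
$$\Delta_t(M)\ge c .\tag{13}$$

Let $b=N-2k$, and split $\mathcal F_t$ into
$$G=(\mathcal F_b,\pi_1,\dots,\pi_t),\qquad W=(X_{\pi_{b+1}},\dots,X_{\pi_t}).$$
The variable $W$ takes at most $q^{3k}$ values. Apart from $Z$ and the independent indices, $G$ contains only $N-2k$ symbols of $\mathbf X$. Therefore
$$I(M;\mathbf X_T|G)\le\ell\qquad\text{whenever }|T|\le2k .\tag{14}$$
Draw $M'$ from $p_{M|G}$, independently of all other variables given $G$.

### C. Short lists do not predict the residual

We claim that if $\mathcal L$ is a list of at most $q^{3k}$ vectors of norm at most one, determined by $(G,M')$, then
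$$\mathbb E\max_{u\in\mathcal L}|\langle u,\xi-a_t\rangle|\le2\eta .\tag{15}$$
In this claim an empty list is replaced by $\{0\}$.

Let $\Theta$ record the index of a maximizer and the sign of its inner product, and let $u^*$ be that vector multiplied by the sign. Then $H(\Theta)\le4k\log q$, and $u^*$ is a function of $(G,M',\Theta)$.

For $t'\ge t$, the pair $(\Theta,M')$ satisfies the condition imposed on $U$ above. Moreover, $M'$ is independent of the later observations given $\mathcal F_{t'}$. The chain rule gives
$$\sum_{t'=t}^{N+Ak-1}\mathcal I_{t'}(\Theta,M')=\sum_{t'=t}^{N+Ak-1}I(\Theta;X_{\pi_{t'+1}}\mid\mathcal F_{t'},\pi_{t'+1},M')\le4k\log q .$$
The sum has at least $(A-1)k$ terms. By (9) and (10), some $t'$ in this range has $\Delta_{t'}(\Theta,M')\le\eta^2$. For this $t'$,
$$\mathbb E\langle u^*,\xi-a_t\rangle=\mathbb E\big\langle u^*,\mathbb E[\xi\mid\mathcal F_{t'},\Theta,M']-a_{t'}\big\rangle+\mathbb E\langle u^*,a_{t'}-a_t\rangle\le2\eta,$$
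by the Cauchy–Schwarz inequality and (12). This proves (15).

### D. A list for each message

The vector $a_t$ is a function $a(G,W)$. Define
$$v=v(G,M,W)=\tfrac12\big(\mathbb E[\xi\mid\mathcal F_t,M]-a_t\big).$$
Then $\|v\|\le1$ and $\mathbb E[v\mid\mathcal F_t]=0$. Hence $\mathbb E\langle v,\xi\rangle=\Delta_t(M)/2\ge c/2$, by (13). Since $\langle v,\xi\rangle\le1$,
$$\mathbb P\big(\langle v,\xi\rangle\ge c/4\big)\ge c/4 .\tag{16}$$

We next discard vectors that correlate with what the taps reveal without the message. Define the seminorm
$$r_G(u)=\max_w|\langle a(G,w),u\rangle|,$$
where $w$ ranges over the values of $W$ that are possible given $G$. By (15), $\mathbb E\,r_G(\xi-a_t)\le2\eta$. Since $2v=\mathbb E[\xi-a_t\mid\mathcal F_t,M]$, Jensen's inequality gives $\mathbb E\,r_G(v)\le\eta$. Thus $r_G(v)>\sqrt\eta$ with probability at most $\sqrt\eta$.

Let $\mathcal L(G,m)$ consist of those vectors $u=v(G,m,w)$, with $w$ possible given $(G,m)$, that satisfy
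$$r_G(u)\le\sqrt\eta\qquad\text{and}\qquad\|u\|\ge c/4 .$$
This list has at most $q^{3k}$ members. Write $\hat u=u/\|u\|$.

*The true message.* By (16), with probability at least $c/4-\sqrt\eta$, some $u\in\mathcal L(G,M)$ satisfies $\langle\hat u,\xi\rangle^2\ge c^2/16=2\rho$.

*The independent message.* Apply (15) and Markov's inequality to $\mathcal L(G,M')$. With probability at least $1-2\sqrt\eta$, every $u$ in this list satisfies
$$|\langle u,\xi\rangle|\le|\langle u,\xi-a_t\rangle|+r_G(u)\le2\sqrt\eta,$$
and therefore $\langle\hat u,\xi\rangle^2\le64\eta/c^2$.

### E. The test

Apply Lemma 3 to the normalized lists to obtain projections $\Pi_{G,m}$. The two statements above give
$$\begin{aligned}&\mathbb E\|\Pi_{G,M}\xi^{\otimes k}\|^2-\mathbb E\|\Pi_{G,M'}\xi^{\otimes k}\|^2\\&\qquad\ge\frac14\Big(\frac c4-\sqrt\eta\Big)-2\sqrt\eta-16\Big(2q^3(64\eta/c^2)^\rho\Big)^k\ \ge\ \frac c{32}\end{aligned}$$
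for large $N$, by (8) and $k\ge\gamma N$.

The map $\mathbf x\mapsto\xi^{\otimes k}$ is $k$-local. Its blocks are $e_{x_{i_1}}\otimes\dots\otimes e_{x_{i_k}}$, each with weight $(4N)^{-k}$. Its values lie in the space of symmetric tensors, whose dimension is
$$\binom{4Nq+k-1}{k}\le2^{(4q+1)N}.$$
Lemma 2 and (14) now give $(c/32)^2\le2^{(4q+1)N+1}\ell$. Since $q\ge2$, it follows that $\ell\ge2^{-5qN}$ for all large $N$. ∎

## Appendix E: Proof of Lemma 5

Let $\mathsf A$ be the adjacency operator of the cube, so that $\widehat{\mathsf Af}(T)=(n-2|T|)\widehat f(T)$. Let $\lambda$ be the largest adjacency eigenvalue of the subgraph induced by the Hamming ball of radius $r=\lfloor\rho_\alpha n\rfloor$ about $\mathbf 0$. We use the estimate $\lambda\ge2\sqrt{r(n-r)}-o(n)$ from [22], which here reads $\lambda\ge(1-\alpha)n-o(n)$.

Let $\phi\ge0$ be the Perron eigenvector of this subgraph, with $\|\phi\|=1$, extended by zero. By uniqueness, it depends only on Hamming weight. It also satisfies $\mathsf A\phi\ge\lambda\phi$ pointwise. With $*$ denoting unnormalized convolution, set
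$$K=(\mathsf A\phi-\lambda\phi+\phi)*\phi .$$
Then $K\ge\phi*\phi\ge0$ and $K(\mathbf 0)\ge1$. By the Cauchy–Schwarz inequality on the ball,
$$\sum_{\mathbf x}K(\mathbf x)=(n-\lambda+1)\|\phi\|_1^2\le(n+1)2^{nh(\rho_\alpha)} .$$

For $|T|=w$, we have
$$\widehat K(T)=(n-2w-\lambda+1)\,\widehat\phi(T)^2,\qquad\widehat Q(T)=2^{n-\mu}\binom\mu w\Big/\binom nw\ \ge0 .$$
Thus $\widehat K(T)\le0$ unless $w\le\mu/2+o(n)$, and always $\widehat K(T)\le(n+1)\widehat\phi(T)^2$. Since $\widehat\phi(T)$ depends only on $w$, it remains to prove that
$$2^{-n}\sum_{|T|=w}\widehat\phi(T)^2\le2^{o(n)}\,2^{-\mu}\binom\mu w\qquad\text{for }w\le\mu/2+o(n).\tag{17}$$

For $\theta\in[0,1]$, put $y=(1-\theta)/(1+\theta)$, and consider the positive semidefinite form
$$\mathcal S_\theta(f)=2^{-n}\sum_T\theta^{|T|}\widehat f(T)^2=(1+y)^{-n}\sum_{\mathbf x,\mathbf x'}f(\mathbf x)f(\mathbf x')\,y^{d_H(\mathbf x,\mathbf x')},$$
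where $d_H$ is the Hamming distance. If $f$ is constant on the sphere of radius $j\le r$ and zero elsewhere, then
$$\mathcal S_\theta(f)=\|f\|^2(1+y)^{-n}\sum_i\binom ji\binom{n-j}iy^{2i}.$$
For $j\ge1$, put $\zeta=\sqrt{(n-j)/j}$. The last sum is at most $(1+\zeta y)^j(1+y/\zeta)^{n-j}$. The derivative in $y$ of the natural logarithm of this product is
$$\sqrt{j(n-j)}\,\Big(1+\frac{1-y^2}{1+(\zeta+\zeta^{-1})y+y^2}\Big)\le\frac{2\sqrt{j(n-j)}}{1+y}\le\frac{(1-\alpha)n}{1+y}.$$
Integrating from $0$, we see that the sum is at most $(1+y)^{(1-\alpha)n}$. This bound also holds for $j=0$. Hence $\mathcal S_\theta(f)\le\|f\|^2\big(\tfrac{1+\theta}2\big)^\mu$.

Splitting $\phi$ into at most $n+1$ spheres and using the Cauchy–Schwarz inequality gives
$$\mathcal S_\theta(\phi)\le(n+1)\Big(\frac{1+\theta}2\Big)^\mu .$$
For $w\le\mu/2$, take $\theta=w/(\mu-w)$, with $0^0=1$. The left side of (17) is then at most
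$$\theta^{-w}\mathcal S_\theta(\phi)\le(n+1)\,2^{-\mu+\mu h(w/\mu)}\le(n+1)^2\,2^{-\mu}\binom\mu w .$$
For $\mu/2<w\le\mu/2+o(n)$, the left side of (17) is at most $1$ by Parseval's identity, while $2^{-\mu}\binom\mu w=2^{-o(n)}$. This proves (17), and the lemma. ∎
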